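\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_Q}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal insider control of systems with delay beyond Jacod's condition: maximum principles and viability under an execution delay}
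\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 60H05; 60H07; 60H10; 91G10; 93E20.

\paragraph{Keywords:} Stochastic delay equation, insider control, execution delay, Donsker delta functional, forward integral, maximum principle, time-advanced BSDE, viable market.

\begin{abstract}
We consider insider control of a stochastic delay equation driven by a Brownian motion $B$ and a Poisson random measure. The control takes values in a convex set and enters the drift, diffusion and jump coefficients. These are Lipschitz in the state and have locally H\"older gradients, with polynomial bounds.
\vskip 0.2cm
The maximum principles of Draouil and \O ksendal need Jacod's condition on the whole time interval. We prove a necessary maximum principle, and under concavity a sufficient one, assuming only that this condition, with a moment bound, holds on each interval of a grid after finitely many Gaussian coordinates have been removed. Where coordinates are removed, the control must act with an execution delay at least as long as the interval. With any positive delay, this covers all finite-dimensional Gaussian information, all real Wiener polynomials and the values of uniformly hypoelliptic diffusions, whenever they are revealed. The noise need not be a semimartingale in the enlarged filtration.
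\vskip 0.2cm
For Gaussian information of any dimension, our hypothesis is equivalent to viability of the logarithmic market with execution delay $\ell>0$. For $d$ Gaussian signals and horizon $T$, the supremum of the insider's additional utility is exactly $\frac d2\lceil T/\ell\rceil$.
\end{abstract}

\section{Introduction}

In a stochastic delay equation, the present increment of the state depends on an earlier value of the state. In an insider control problem, the controller knows from the outset a random variable $Z$ that depends on the future of the noise. Draouil and \O ksendal \cite{DO} combined the two features and proved a sufficient and a necessary maximum principle (their Theorems 4.2 and 5.1), building on \cite{DO1,OSZ}.

They assume that $Z$ has a Donsker delta functional with $\E[\delta_Z(z)|\F_T]\in L^2$. This implies Jacod's condition \cite{Jac} on $[0,T]$, and it excludes information that is revealed by the terminal time $T$, such as $Z=B(T)$. They also ask how delay interacts with inside information, and they find that the delay in their market does not restore viability when $Z=B(T)$.

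Later work has gone in several directions. For delay systems without an insider there are maximum principles for nonconvex control sets \cite{MSWZ,GM} and for evolution equations with jumps \cite{LW}. Ye and Shi \cite{YS} give a Peng-type principle for an insider, again through the conditional Donsker delta functional. Flow and rough path methods \cite{DB,DFG,HZ,FHTZ,BB} admit much more information, but as a rule the coefficient of the anticipated noise is then uncontrolled; Allan and Cohen \cite{AC} control it by penalizing irregular controls. The principle of Di Nunno et al.\ \cite{DMOP} allows a general filtration, but forward integrability and Malliavin regularity along the controls are among its assumptions.

We keep the control in all three coefficients and ask for no regularity of it, either in time or in $Z$. What makes this possible is an \emph{execution delay}: the action taken at time $t$ was decided at time $t-\ell$. Under the smoothness assumptions (A) below, our results are as follows.
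\begin{itemize}
\item We replace the hypothesis of \cite{DO} by a weaker one, called (H), which lets Jacod's condition fail in finitely many Gaussian directions. Under (H) the state is well defined for every admissible control (Theorem \ref{state}), and both maximum principles hold (Theorems \ref{suff} and \ref{nec}). The setting of \cite{DO} is the case of no exceptional direction, where no execution delay is needed.
\item For every $\ell>0$, hypothesis (H) holds for all finite-dimensional Gaussian $Z$, for all real Wiener polynomials and for the values of uniformly hypoelliptic diffusions. The information may be revealed before, at or after $T$ (Section 2). For $\ell=0$ the control problem can have infinite value, even with a compact control set and one Gaussian signal (Remark \ref{needed}).
\item Under (H) the logarithmic market is viable. For Gaussian $Z$ of any dimension and $\ell>0$, the converse holds too. For $d$ Gaussian signals we find the exact supremum of the gain (Theorem \ref{viab}).
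\end{itemize}
Several ingredients are known: the decoupling change of measure \cite{Jac,FI,AIS}, substitution in forward integrals \cite{RV}, slicing of Wiener space along finitely many directions \cite{BH}, and duality with time-advanced BSDEs \cite{OSZ}. D'Auria and Escudero \cite{DE} studied the logarithmic insider who knows $B(T)$ and sees the market with a delay. We do not treat nonconvex control sets, and we prove that (H) is necessary for viability only in the Gaussian case.

Here is the precise setting. Under $P$, let $B$ be a finite-dimensional Brownian motion and $N$ an independent Poisson random measure with L\'evy measure $\nu$, both defined for all $t\ge0$. They generate the filtration $(\F_t)$. The variable $Z$ takes values in a Polish space. The controller's filtration $\mathbb G$ satisfies $\G_t\subseteq\F_t\vee\sigma(Z)$, and the main example is
\begin{equation}\label{Gl}
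\mathbb G^\ell:\qquad \G_t=\F_{(t-\ell)^+}\vee\sigma(Z).
\end{equation}
Fix $\delta>0$ and put $Y(t)=X(t-\delta)$. The state $X(t)\in\R^n$ satisfies
\begin{equation}\label{sdde}
\begin{cases}
dX(t)=b(t,X(t),Y(t),u(t))dt+\sigma(t,X(t),Y(t),u(t))d^-B(t)\\
\qquad\qquad+\int\gamma(t,X(t-),Y(t-),u(t),\zeta)\tilde N(d^-t,d\zeta),\quad 0\le t\le T,\\
X(t)=\xi(t),\quad -\delta\le t\le0,
\end{cases}
\end{equation}
where $\xi$ is deterministic and continuous. The integrals are anticipating, and Section 3 gives their meaning. The performance functional is
\begin{equation}
J(u)=\E\Big[\int_0^Tf(t,X(t),Y(t),u(t))dt+g(X(T))\Big].
\end{equation}

\noindent\textbf{Assumptions (A).} The control set $\mathbb U$ is a convex subset of a Euclidean space. The fields $b,\sigma,\gamma,f$ are $\mathbb G$-predictable and $g$ is $\G_T$-measurable, so under \eqref{Gl} they may depend on $Z$. All are $C^1$ in $w=(x,y,u)$. There are constants $C$ and $\alpha\in(0,1]$ and a positive function $\bar\gamma\in L^2(\nu)\cap L^\infty(\nu)$ such that, on $\R^{2n}\times\mathbb U$:
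\begin{itemize}
\item the derivatives of $b$, $\sigma$ and $\gamma/\bar\gamma$ in $(x,y)$ are bounded by $C$;
\item each $\phi\in\{b,\sigma,\gamma/\bar\gamma,f,g\}$ satisfies $|\phi|+|\nabla\phi|\le C(1+|w|)^C$ and
\[
|\nabla\phi(w)-\nabla\phi(w')|\le C(1+|w|+|w'|)^C|w-w'|^\alpha .
\]
\end{itemize}
The Lipschitz bound is also assumed in \cite{DO}. The H\"older and growth bounds are additional.

The set $\mathcal A$ of admissible controls consists of the $\mathbb U$-valued $\mathbb G$-predictable processes with finite moments of all orders under $dt\otimes Q$, where $Q$ is the measure in Definition \ref{H}. It contains all the bounded ones.

\begin{problem}\label{prob}
Maximize $J(u)$ over $u\in\mathcal A$.
\end{problem}

The plan is as follows.
\begin{itemize}
\item Section 2 introduces (H) and verifies it.
\item Section 3 constructs the state and reduces the problem to a parametrised non-insider one.
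\item Sections 4 and 5 contain the sufficient and the necessary maximum principle.
\item Section 6 solves a harvesting problem with controlled noise.
\item Section 7 treats the portfolio problem and viability.
\end{itemize}

\section{Inside information beyond Jacod's condition}

For $h\in L^2(\R_+)$, with values in the state space of $B$, we write $B(h)$ for the Wiener integral. The symbol $\E$ always refers to $P$.

\begin{definition}\label{H}
Hypothesis (H) holds for $\mathbb G$ if there are an integer $m\ge0$, a probability $Q$ and a filtration $(\K_t)$ satisfying the usual conditions under $Q$, with the three properties below. We may pass to another space on which $(Z,B,N)$ has the same $P$-law.
\begin{itemize}
\item[(H1)] $\G_t\subseteq\K_t$. Under $Q$ there is a $(\K_t)$-Brownian motion $W$, and $N$ is a $(\K_t)$-Poisson random measure with compensator $dt\,\nu(d\zeta)$.
\item[(H2)] $B(t)=W(t)+\int_0^te(s)\eta\,ds$ on $[0,T]$. The $m$ columns of $e$ are $\K_0$-measurable elements of the unit ball of $L^2[0,T]$. The random vector $\eta\in\R^m$ is subject to no adaptedness condition.
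\item[(H3)] $dP=\rho\,dQ$ with $\rho\in L^{1+\varepsilon}(Q)$ for some $\varepsilon>0$, and $\E[e^{c|\eta|}]<\infty$ for every $c$.
\end{itemize}
\end{definition}
By H\"older's inequality, (H3) gives a $\kappa_0>1$ such that
\begin{equation}\label{k0}
\rho e^{c|\eta|}\in L^{\kappa_0}(Q)\quad\text{for every }c .
\end{equation}

\begin{remark}\label{source}
Sections 3--5 use only (A) and (H), not the $P$-law of $B$ or $N$. The $z$-parametrised Problem 3.1 of \cite{DO} is therefore included. Take $m=0$ and $\G_t=\K_t=\F_t$, let $Q$ be the original measure, and let $\rho$ be $\E[\delta_Z(z)|\F_T]$ normalized to have mean one.
\end{remark}

\subsection{A criterion}

Let $0=t_0<\dots<t_{k_0}$ with $t_{k_0}\ge T$, and put $I_k=(t_{k-1},t_k]$. For each $k$ let $e^k$ be a finite, possibly empty, orthonormal family in $L^2(I_k)$. The collection $e=(e^k)$ has fixed cardinalities and is either deterministic or independent of $(Z,B,N)$. Let $\omega_k$ consist of the restriction of $N$ to $I_k$ and the path
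\[
B(t)-B(t_{k-1})-\int_{t_{k-1}}^te^k(s)B(e^k)\,ds,\qquad t\in I_k .
\]
Thus $\omega_k$ is the noise on $I_k$ with the coordinates $B(e^k)$ removed.

\begin{proposition}\label{crit}
Suppose that, for each $k$, the law of $\omega_k$ given $(e,Z,\F_{t_{k-1}})$ has a density with respect to its law given $e$. Suppose that the value $\rho_k$ of this density at $\omega_k$ satisfies $\E[\rho_k^\varepsilon]<\infty$ for some $\varepsilon>0$. Then (H) holds for every $\mathbb G$ such that
\[
\G_t\subseteq\F_{t_{k-1}}\vee\sigma(Z)\quad\text{for }t\in[t_{k-1},t_k),\text{ whenever $e^k$ is nonempty.}
\]
In particular it holds for $\mathbb G^\ell$ if all those intervals have length at most $\ell$.
\end{proposition}

\dproof
Let $\eta_k'$ be standard normal vectors, independent of each other and of everything else. Put $\eta_k=B(e^k)-\eta_k'$ and $\eta=(\eta_k)_k$, and define $W$ by (H2). Under $P$ the vector $\eta$ is Gaussian, so it has all exponential moments.

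Write $(W_k,N_k)$ for the increments of $(W,N)$ on $I_k$. The path $W_k$ is that of $B$ with the coordinates $B(e^k)$ replaced by $\eta_k'$. So, given $(e,Z,(W_i,N_i,\eta_i)_{i<k})$, the pair $(W_k,N_k)$ has density $\rho_k$ with respect to the product of the Wiener and Poisson laws.

Pass to the canonical space of
\[
(e,Z),\ (W_1,N_1),\ \eta_1,\ \dots,\ (W_{k_0},N_{k_0}),\ \eta_{k_0},
\]
and disintegrate $P$ in this order. Define $Q$ by the same kernels, with every $\rho_k$ replaced by $1$. Then $dP/dQ=\rho=\prod_k\rho_k$, and H\"older's inequality gives $\EQ[\rho^{1+\varepsilon/k_0}]=\E[\rho^{\varepsilon/k_0}]<\infty$.

Let $\K_t$ be generated by $(e,Z)$, by $(W,N)$ up to time $t$, and by those $\eta_k$ with $t_k\le t$, with the usual augmentation. Under $Q$, each $(W_k,N_k)$ is independent of all earlier coordinates and has the Wiener--Poisson law. This gives the second part of (H1). Finally, $\F_{t_{k-1}}\subseteq\K_{t_{k-1}}$, and $B$ and $W$ have the same increments on $I_k$ when $e^k$ is empty. Hence $\G_t\subseteq\K_t$.
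\fproof

\subsection{Gaussian information}

We call $Z$ \emph{Gaussian} if it is a finite or countable family such that $(Z,B)$ is centred Gaussian and independent of $N$. For an orthonormal basis $(h_j)$ of $L^2[0,T]$, put
\begin{equation}\label{tau}
\tau(Z)=\sum_j\E\big[\E[B(h_j)|Z]^2\big].
\end{equation}
This does not depend on the basis, and $\tau(Z)\le d$ if $Z\in\R^d$.

\begin{proposition}\label{gauss}
If $Z$ is Gaussian and $\tau(Z)<\infty$, then (H) holds for $\mathbb G^\ell$, for every $\ell>0$.
\end{proposition}

\dproof
Take $t_k=\min(k\ell,T)$ and $k_0=\lceil T/\ell\rceil$. Identify $h$ with $B(h)\in L^2(P)$. Put $H=L^2[0,T]$, $H_k=L^2(I_k)$ and $H_{<k}=L^2[0,t_{k-1}]$, and let $\mathcal Z$ be the closed span of the components of $Z$. Write $\Pi$ for orthogonal projections. Let $A_k$ be the compression to $H_k$ of the projection onto the closure of $\mathcal Z+H_{<k}$. We claim that
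\begin{equation}\label{trace}
\tr A_k\le2\tau(Z),\qquad\text{and}\qquad\tr A_k\le d\ \text{ if }Z\in\R^d .
\end{equation}
The second bound is clear, because $H_{<k}\perp H_k$.

For the first, note that $\Pi_{\mathcal Z}\Pi_H\Pi_{\mathcal Z}$ has trace $\tau(Z)$. Split $\mathcal Z=\mathcal Z^0\oplus\mathcal Z^1$ according to whether its eigenvalues are $>1/2$ or $\le1/2$, and let $\tau_0$ and $\tau_1$ be the two parts of the trace. Then $\dim\mathcal Z^0\le2\tau_0$. The map $L=(I-\Pi_{H_{<k}})|_{\mathcal Z^1}$ satisfies $L^*L\ge1/2$, so the projection onto its range is at most $2LL^*$. Since $\Pi_{H_k}L=\Pi_{H_k}|_{\mathcal Z^1}$, the space $\mathcal Z^1+H_{<k}$ contributes at most $2\tau_1$ to $\tr A_k$. Adding $\mathcal Z^0$ increases the trace by at most $2\tau_0$. This proves \eqref{trace}.

Let $(h_i)$ be an eigenbasis of $A_k$, with eigenvalues $c_i^2$. Given $\F_{t_{k-1}}\vee\sigma(Z)$, the variables $B(h_i)$ are independent, with laws $\mathcal N(c_iz_i,1-c_i^2)$, where the $z_i$ are independent standard normal variables. Let $e^k$ consist of the finitely many $h_i$ with $c_i>1/2$.

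For each remaining $i$, consider the likelihood ratio of $\mathcal N(c_iz_i,1-c_i^2)$ to $\mathcal N(0,1)$. Its second moment is $(1-c_i^2)^{-1}$ when its argument is standard normal and independent of $z_i$. The partial products of these ratios therefore form an $L^2$-bounded martingale under the product law. So $\rho_k$ exists, and $\E[\rho_k]=\prod_{c_i\le1/2}(1-c_i^2)^{-1}<\infty$. Now apply Proposition \ref{crit}.
\fproof

\subsection{Nondegenerate functionals}

Let $D$ be the Malliavin derivative with respect to $B$, with $N$ held fixed, and let $\mathbb D^{3,\kappa}$ be the corresponding Sobolev space.

\begin{proposition}\label{smooth}
Let $Z\in\mathbb D^{3,\kappa}(\R^d)$, with $\kappa>d$, be $\F_{t^*}$-measurable for some $t^*>0$. Let $\ell>0$ and $I=((t^*-\ell)^+,t^*]$. Suppose that there is a nonnegative trace class operator $A$ on $L^2(I)$ such that
\[
\Sigma_A=\big(\langle DZ_i,A\,DZ_j\rangle_{L^2(I)}\big)_{i,j}
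\]
is a.s.\ invertible and $|\Sigma_A^{-1}|$ has a finite moment of some positive order. Then (H) holds for $\mathbb G^\ell$.
\end{proposition}

\dproof
Use the intervals $I_1=(0,(t^*-\ell)^+]$, $I_2=I$ and $I_3=(t^*,T]$, ignoring those that are empty. Coordinates will be removed only on $I_2$, and $\rho_3=1$. In this proof, ``has a moment'' means ``has a finite moment of some positive order''. This property is preserved by sums and products.

\emph{Choice of directions.} Let $\tilde e_1,\dots,\tilde e_d$ be independent centred Gaussian elements of $L^2(I)$ with covariance $A$, independent of $(B,N)$. They are a.s.\ linearly independent, since $A$ has rank at least $d$. Given $(B,N)$, the matrix $(\langle DZ_i,\tilde e_j\rangle)$ has the law of $\Sigma_A^{1/2}G$, where $G$ is a standard Gaussian matrix. So its inverse has a moment. Let $e$ be obtained from $\tilde e$ by multiplying by the inverse square root of its Gram matrix. Then $e$ is orthonormal, and $(\langle DZ_i,e_j\rangle)^{-1}$ has a moment.

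\emph{A conditional density.} Let $\mathcal R=\sigma(e,\omega_1,\omega_2)$. Given $\mathcal R$, the vector $B(e)$ is standard normal and $Z=\Theta(B(e))$. The random function $\Theta$ belongs to the Gaussian Sobolev space $W^{3,\kappa}$ on $\R^d$, its norm there is in $L^\kappa(P)$, and $\nabla\Theta(B(e))=(\langle DZ_i,e_j\rangle)$. Since $\kappa>d$, Sobolev's embedding shows that $\Theta\in C^2$ and
\[
\sup_{|x'-x|\le1}|\nabla^2\Theta(x')|\le Ce^{(|x|+1)^2/(2\kappa)}\|\Theta\|_{W^{3,\kappa}} .
\]
Put
\[
\Lambda(x)=2+|x|+|\nabla\Theta(x)^{-1}|+\sup_{|x'-x|\le1}|\nabla^2\Theta(x')| .
\]
Then $\E[\Lambda(B(e))^{\varepsilon_0}]<\infty$ for some $\varepsilon_0>0$.

By Taylor's formula, two distinct points of $\{\Lambda\le\lambda\}$ with the same image under $\Theta$ are at distance at least $c\lambda^{-2}$. So each value has at most $C\lambda^{3d}$ preimages in this set. By the area formula, the measure $P(Z\in\cdot\,,\ 2^j\le\Lambda(B(e))<2^{j+1}\,|\,\mathcal R)$ has a density $\pi^{(j)}\le C2^{4dj}$. Hence
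\[
\E\int(\pi^{(j)})^{1+\varepsilon}dz\le C2^{(4d\varepsilon-\varepsilon_0)j}.
\]
By Minkowski's inequality, the conditional density $\pi_2=\sum_j\pi^{(j)}$ of $Z$ given $\mathcal R$ satisfies $\E\int\pi_2^{1+\varepsilon}dz<\infty$ for small $\varepsilon$.

\emph{Conclusion.} Let $\pi_0$ and $\pi_1$ be the conditional densities of $Z$ given $\sigma(e)$ and $\sigma(e,\omega_1)$. Bayes' formula gives $\rho_k=\pi_k(Z)/\pi_{k-1}(Z)$ for $k=1,2$. By Jensen's inequality, $\E[\pi_k(Z)^\varepsilon]=\E\int\pi_k^{1+\varepsilon}dz<\infty$. By H\"older's inequality, for small $\varepsilon$,
\[
\E[\pi_k(Z)^{-\varepsilon}]=\E\int\pi_k^{1-\varepsilon}dz\le(1+\E|Z|)^{1-\varepsilon}\Big(\int(1+|z|)^{-(1-\varepsilon)/\varepsilon}dz\Big)^\varepsilon<\infty .
\]
So $\rho_1$ and $\rho_2$ have moments, and Proposition \ref{crit} applies.
\fproof

\begin{coro}\label{examples}
Let $\ell>0$ and $T_0>0$ be arbitrary. Hypothesis (H) holds for $\mathbb G^\ell$ in each of the following cases.
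\begin{enumerate}
\item $Z=\int_0^{T_0}\psi\,dB+\int_0^{T_0}\int\psi_1\tilde N(dt,d\zeta)$ is real, the integrands are deterministic and square integrable, and $\psi$ is not a.e.\ zero on $((T_0-\ell)^+,T_0]$.
\item $Z$ is real and lies in a finite sum of Wiener chaoses of $B|_{[0,T_0]}$.
\item $Z=S(T_0)$, where $S$ is a diffusion in $\R^d$ driven by $B$, with a deterministic starting point and $C_b^\infty$ vector fields satisfying the parabolic H\"ormander condition uniformly.
\end{enumerate}
\end{coro}

\dproof
1. Take $t^*=T_0$ and $A=h\otimes h$ with $h=\psi\mathbf 1_I$.

2. We may assume that $Z$ is not constant. Let $t^*>0$ be the least time at which $Z$ is $\F_{t^*}$-measurable. Then $\langle DZ,h\rangle$ is a nonzero Wiener polynomial for some $h\in L^2(I)$. A nonzero Wiener polynomial $F$ of degree at most $k$ satisfies $P(|F|\le\epsilon\|F\|_{L^2})\le Ck\epsilon^{1/k}$ \cite{CW}. So $A=h\otimes h$ works.

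3. Take $t^*=T_0$. By \cite{KS}, applied to the diffusion restarted at the left end of $I$, the least eigenvalue $\lambda$ of the Malliavin matrix of $Z$ over $I$ has negative moments of all orders. Also $Z\in\mathbb D^{3,\kappa}$ for all $\kappa$, and the $\frac14$-H\"older norm $M$ of $t\mapsto D_tZ$ on $I$ has all moments.

Let $A$ be diagonal in the Haar basis, with eigenvalue $4^{-j}$ on generation $j$. It has finite trace. For a unit vector $v$ put $h=v\cdot DZ$. The part of $h$ beyond generation $j$ has norm at most $CM2^{-j/4}$. Choosing the least $j$ for which this bound is at most $\|h\|/2$, we get
\[
\langle h,Ah\rangle\ge c\|h\|^2\min(1,\|h\|/M)^8\ge c\lambda\min(1,\sqrt\lambda/M)^8 .
\]
Hence $|\Sigma_A^{-1}|$ has all moments.
\fproof

\section{Reduction to a parametrised non-insider problem}

Throughout Sections 3--5 we assume (A) and (H). We write $\|\cdot\|_\kappa$ for the norm of $L^\kappa(Q)$ and $\tn{\cdot}_\kappa$ for that of $L^\kappa(dt\otimes Q)$. We put $\chi^*(t)=\sup_{s\le t}|\chi(s)|$ and $\chi^*=\chi^*(T)$. The constants $C$ and $c$ may depend on $\kappa$ and on the controls under consideration, but not on the parameter $a$ below.

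We first give \eqref{sdde} a meaning that involves no filtration. For $\varepsilon>0$ consider
\begin{align}\label{reg}
X^\varepsilon(t)=\xi(0)&+\int_0^tb^\varepsilon(s)ds+\int_0^t\sigma^\varepsilon(s)\frac{B((s+\varepsilon)\wedge t)-B(s)}{\varepsilon}ds\nonumber\\
&+\int_0^t\int_{|\zeta|>\varepsilon}\gamma^\varepsilon(s,\zeta)\tilde N(ds,d\zeta).
\end{align}
Here $X^\varepsilon=\xi$ on $[-\delta,0]$, and $b^\varepsilon,\sigma^\varepsilon,\gamma^\varepsilon$ are the coefficients evaluated at $(X^\varepsilon(s-),Y^\varepsilon(s-),u(s))$. For a.e.\ $\omega$ this is a Volterra equation with Lipschitz coefficients and finitely many jumps. It has a unique solution, which depends continuously on the path of $B$. The \emph{state} is by definition the limit of $X^\varepsilon$ as $\varepsilon\to0$, uniformly in $t$, in $P$-probability. It does not depend on the choices made in (H).

To prove that the limit exists, we freeze $\eta$. For $a\in\R^m$, let $X(t,a)$ be the solution under $Q$ of the It\^o delay equation
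\begin{equation}\label{par}
dX(t,a)=\big(b+\sigma e(t)a\big)dt+\sigma\,dW(t)+\int\gamma\,\tilde N(dt,d\zeta),\qquad X(\cdot,a)=\xi\text{ on }[-\delta,0].
\end{equation}
The coefficients are evaluated at $(X(t-,a),Y(t-,a),u(t))$. Let $F(u,a)=\int_0^Tf\,dt+g$, evaluated along this solution.

\begin{lemma}\label{gron}
Let $\chi$ be $(\K_t)$-adapted and zero on $[-\delta,0]$, with $d\chi=b_1dt+\sigma_1dW+\int\gamma_1\tilde N(dt,d\zeta)$. Suppose that
\[
|b_1|\le C(1+|a||e(t)|)\chi^*(t-)+(1+|e(t)|)R(t),\qquad|\sigma_1|+|\gamma_1|/\bar\gamma\le C\chi^*(t-)+R(t).
\]
Then $\|\chi^*\|_\kappa\le Ce^{c|a|}\tn{R}_\kappa$ for every $\kappa\ge2$.
\end{lemma}

\dproof
Fix a small $\epsilon>0$. Since $\int_0^T|e|^2dt\le m$, we can split $[0,T]$ by $\K_0$-measurable times $s_i$ into at most $C_\epsilon(1+|a|)$ intervals, on each of which $\int(1+|a||e|)dt\le\epsilon$. After localization, the Burkholder inequality and Kunita's inequality for Poisson integrals \cite{Ku} give
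\[
\|\chi^*(s_{i+1})\|_\kappa\le\|\chi^*(s_i)\|_\kappa+C\epsilon^{1/\kappa}\|\chi^*(s_{i+1})\|_\kappa+C\tn{R}_\kappa .
\]
Choose $\epsilon$ with $C\epsilon^{1/\kappa}\le1/2$ and iterate.
\fproof

Apply the lemma to $X(\cdot,a)-\xi(0)$ and to $X(\cdot,a)-X(\cdot,a')$. For all $\kappa$ and $|a-a'|\le1$ we get
\begin{equation}\label{Xest}
\|X(\cdot,a)^*\|_\kappa\le Ce^{c|a|},\qquad\|(X(\cdot,a)-X(\cdot,a'))^*\|_\kappa\le Ce^{c|a|}|a-a'| .
\end{equation}
By (A) and H\"older's inequality, the same bounds hold for $F(u,a)$.

In \cite{DO} the parameter is integrated against a conditional Donsker delta functional. The corresponding object here is $\rho\,\delta_\eta(a)$, whose conditional expectation need not be a function of $a$. We therefore regularize it. Choose random variables $0\le\rho_j\le\rho$ such that $\rho_j\to\rho$ a.s., $\rho_j=0$ on $\{|\eta|>j\}$, and $\rho_j\in L^\kappa(Q)$ for some $\kappa>2$. If $\nabla f$ and $\nabla g$ are bounded, $\kappa=2$ is enough. One choice is $\rho_j=(\rho\wedge j)\mathbf 1_{|\eta|\le j}$. Let $\varphi_j$ be the uniform density on the ball of radius $1/j$ about the origin of $\R^m$, and put
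\begin{equation}
\Psi_j(a)=\rho_j\varphi_j(a-\eta),\qquad M_j(t,a)=\EQ[\Psi_j(a)|\K_t].
\end{equation}
If $m=0$, then $\Psi_j=\rho_j$ and all integrals over $a$ are omitted.

\begin{lemma}\label{kolm}
Let $\vartheta\in(0,1]$ and $\kappa>\max(2m/\vartheta,\ \kappa_0/(\kappa_0-1))$. Let $\Xi(a)$ be a random field with values in $\R$, or in the c\`adl\`ag paths with the uniform norm. Suppose that, for $|a-a'|\le1$,
\[
\|\Xi(a)\|_\kappa\le Le^{c|a|},\qquad\|\Xi(a)-\Xi(a')\|_\kappa\le Le^{c|a|}|a-a'|^\vartheta .
\]
Then $\Xi$ has a continuous version, and $\E|\Xi(\eta)|\le CL$. If $\Xi$ is real, then also
\[
\Big|\int\EQ[\Psi_j(a)\Xi(a)]da-\E[\Xi(\eta)]\Big|\le\epsilon_jL .
\]
Here $\epsilon_j\to0$, and $C$ and $\epsilon_j$ depend on $\Xi$ only through $c$, $\vartheta$ and $\kappa$.
\end{lemma}

\dproof
Apply Kolmogorov's criterion on balls of fixed radius centred at the lattice points, and sum. This gives a continuous version and a random variable $\bar\Xi$ with $\|\bar\Xi\|_\kappa\le CL$ such that
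\[
|\Xi(a)|\le\bar\Xi e^{(c+1)|a|},\qquad|\Xi(a)-\Xi(a')|\le\bar\Xi e^{(c+1)|a|}|a-a'|^{\vartheta/2}\quad\text{for }|a-a'|\le1 .
\]
Both claims follow from H\"older's inequality and \eqref{k0}, with
\[
\epsilon_j=C\big(j^{-\vartheta/2}+\|(\rho-\rho_j)e^{(c+1)|\eta|}\|_{\kappa_0}\big).
\]
This tends to zero by dominated convergence.
\fproof

From now on we use continuous versions in $a$.

\begin{theorem}\label{state}
Assume (A) and (H). For every $u\in\mathcal A$ the state exists and equals $X(\cdot,\eta)$. It satisfies \eqref{sdde} in the forward sense: the integrals in \eqref{reg}, evaluated along the state, converge, and their limits satisfy the equation. Moreover $J(u)$ is finite, and
\begin{equation}\label{Jlim}
J(u)=\E[F(u,\eta)]=\lim_{j\to\infty}\int\EQ[\Psi_j(a)F(u,a)]da .
\end{equation}
\end{theorem}

\dproof
Let $X^\varepsilon(\cdot,a)$ solve \eqref{reg} with $B$ replaced by $B^a=W+\int_0^\cdot ea\,ds$. It is adapted to $(\K_t)$ and continuous in $a$, and $X^\varepsilon=X^\varepsilon(\cdot,\eta)$. By the stochastic Fubini theorem, its Brownian term is
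\[
\int_0^t\Big(\frac1\varepsilon\int_{(s-\varepsilon)^+}^s\sigma^\varepsilon(s')ds'\Big)dB^a(s).
\]
Averaging over the past does not increase $\tn{\cdot}_\kappa$. So Lemma \ref{gron} gives \eqref{Xest} for $X^\varepsilon$, uniformly in $\varepsilon$.

Put $\Xi_\varepsilon(a)=X^\varepsilon(\cdot,a)-X(\cdot,a)$. Let $S_\varepsilon=\int_0^\cdot\int_{|\zeta|\le\varepsilon}\gamma\,\tilde N(ds,d\zeta)$, with $\gamma$ evaluated along $X(\cdot,a)$. Let $\bar\sigma_\varepsilon$ be the average over the past of $\sigma$ along $X(\cdot,a)$. Lemma \ref{gron} applies to $\Xi_\varepsilon(a)+S_\varepsilon$ with
\[
R=C(1+|a|)\big(|\bar\sigma_\varepsilon-\sigma|+S_\varepsilon^*\big).
\]
Both terms tend to zero in $\tn{\cdot}_\kappa$. Hence $\|\Xi_\varepsilon(a)^*\|_\kappa\to0$ for each $a$.

Together with \eqref{Xest}, this gives $L_\varepsilon:=\sup_ae^{-(c+1)|a|}\|\Xi_\varepsilon(a)^*\|_\kappa\to0$. Interpolating with the Lipschitz bound, we see that Lemma \ref{kolm} applies with $\vartheta=1/2$ and $L=C\sqrt{L_\varepsilon}$. Thus $\E[\Xi_\varepsilon(\eta)^*]\to0$, which proves the first claim.

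The same argument applies to each regularized integral along $X(\cdot,a)$ and its It\^o limit, and proves the second claim. Formula \eqref{Jlim} is Lemma \ref{kolm} for $F$.
\fproof

Next we differentiate $J$. Fix $u\in\mathcal A$, and let $\beta$ be $(\K_t)$-predictable with all moments finite. Let $\chi=\chi(\cdot,a)$ be zero on $[-\delta,0]$ and solve
\begin{equation}\label{lin}
d\chi=(\nabla b\cdot\varpi)dt+(\nabla\sigma\cdot\varpi)\big(dW+e(t)a\,dt\big)+\int(\nabla\gamma\cdot\varpi)\tilde N(dt,d\zeta).
\end{equation}
Here $\varpi(t)=(\chi(t-),\chi((t-\delta)-),\beta(t))$, and the gradients are evaluated along $X(\cdot,a)$ and $u$. Put
\[
\dot F(a,\beta)=\int_0^T\nabla f\cdot\varpi\,dt+\nabla g\cdot\chi(T).
\]

\begin{lemma}\label{diff}
For $\kappa\ge2$ and $|a-a'|\le1$, with constants that do not depend on $\beta$,
\begin{equation}\label{Fdot}
\|\dot F(a,\beta)\|_\kappa\le Ce^{c|a|}\tn{\beta}_{8\kappa},\qquad\|\dot F(a,\beta)-\dot F(a',\beta)\|_\kappa\le Ce^{c|a|}|a-a'|^\alpha\tn{\beta}_{8\kappa}.
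\end{equation}
If $\beta=v-u$ with $v\in\mathcal A$, then $\frac{d}{d\lambda}J(u+\lambda\beta)|_{\lambda=0+}=\E[\dot F(\eta,\beta)]$.
\end{lemma}

\dproof
Lemma \ref{gron}, \eqref{Xest} and H\"older's inequality give $\|\chi^*\|_\kappa\le Ce^{c|a|}\tn{\beta}_{2\kappa}$. In the equation for $\chi(\cdot,a)-\chi(\cdot,a')$ we may take
\[
R=C(1+|a|)(1+|w|+|w'|)^C\big(|w-w'|^\alpha+|a-a'|\big)\big(\chi(\cdot,a')^*+|\beta|\big),
\]
where $w$ and $w'$ are the arguments of the coefficients for $a$ and $a'$. So this difference has $L^\kappa$ norm at most $Ce^{c|a|}|a-a'|^\alpha\tn{\beta}_{4\kappa}$. One more use of H\"older's inequality gives \eqref{Fdot}.

Now let $\beta=v-u$ and $0<\lambda\le1$. Write $X^\lambda$ and $w^\lambda$ for the solution of \eqref{par} and the arguments under the control $u+\lambda\beta$. Put $\Delta_\lambda=(X^\lambda-X)/\lambda$. Lemma \ref{gron} gives $\|\Delta_\lambda^*\|_\kappa\le Ce^{c|a|}$. It then applies to $\Delta_\lambda-\chi$ with
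\[
R=C(1+|a|)(1+|w|+|w^\lambda|)^C\lambda^\alpha(\Delta_\lambda^*+|\beta|)^{1+\alpha}.
\]
Expanding $f$ and $g$ in the same way, we find that
\[
\Xi_\lambda(a)=\lambda^{-1}\big(F(u+\lambda\beta,a)-F(u,a)\big)-\dot F(a,\beta)
\]
satisfies $\|\Xi_\lambda(a)\|_\kappa\le Ce^{c|a|}\lambda^\alpha$. By \eqref{Xest}, which is uniform in $\lambda$, and by \eqref{Fdot},
\[
\|\Xi_\lambda(a)-\Xi_\lambda(a')\|_\kappa\le Ce^{c|a|}\min\big(\lambda^\alpha,\ \lambda^{-1}|a-a'|^\alpha\big)\le Ce^{c|a|}\lambda^{\alpha/2}|a-a'|^{\alpha^2/4}.
\]
The last step is a geometric mean with weights $1-\alpha/4$ and $\alpha/4$. Lemma \ref{kolm} now gives $\E|\Xi_\lambda(\eta)|\le C\lambda^{\alpha/2}$.
\fproof

\section{A sufficient maximum principle}

Define the Hamiltonians
\begin{align}\label{ham}
H_j(t,w,a,p,q,r)={}&M_j(t,a)f(t,w)+p\big(b(t,w)+\sigma(t,w)e(t)a\big)\nonumber\\
&+q\,\sigma(t,w)+\int r(\zeta)\gamma(t,w,\zeta)\nu(d\zeta),
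\end{align}
where the products are scalar products. Fix $u\in\mathcal A$. The adjoint processes $(p_j,q_j,r_j,L_j)(t,a)$ solve, under $Q$, the time-advanced BSDE
\begin{equation}\label{absde}
\begin{cases}
dp_j=-\EQ\big[\partial_xH_j(t,a)+\partial_yH_j(t+\delta,a)\mathbf 1_{[0,T-\delta]}(t)\,\big|\,\K_t\big]dt\\
\qquad\quad+q_j\,dW+\int r_j\tilde N(dt,d\zeta)+dL_j,\\
p_j(T,a)=M_j(T,a)\nabla g(X(T,a)).
\end{cases}
\end{equation}
The notation $H_j(t,a)$ means evaluation along $X(\cdot,a)$, $u$ and the adjoint processes. The martingale $L_j$ starts at zero and is orthogonal to the integrals against $W$ and $\tilde N$.

The data of this linear equation are square integrable. It is solved backwards on intervals of length $\delta$, as in \cite{OSZ}. On each interval one uses the usual contraction in a general filtration \cite{KP}, with the bounded weight $\exp(c\int_0^t(1+|a|^2|e|^2)ds)$. The solution is unique, measurable in $a$, and zero for $|a|>j+1$. Uniformly in $a$,
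\[
\EQ\Big[(p_j^*)^2+\int_0^T\Big(|q_j|^2+\int|r_j|^2d\nu\Big)dt+|L_j(T)|^2\Big]\le C_j .
\]

Let $d\chi=b_1dt+\sigma_1dW+\int\gamma_1\tilde N(dt,d\zeta)$ be either \eqref{lin} or the equation for the difference of two solutions of \eqref{par}. Apply It\^o's product formula and shift the advanced term by $\delta$. Since $\chi=0$ on $[-\delta,0]$, we obtain
\begin{align}\label{dual}
\EQ[p_j(T)\chi(T)]=\EQ\int_0^T\Big\{&p_jb_1+q_j\sigma_1+\int r_j\gamma_1d\nu\nonumber\\
&-\partial_xH_j(t,a)\chi(t)-\partial_yH_j(t,a)\chi(t-\delta)\Big\}dt .
\end{align}
The local martingales are martingales, by the bound above and the moments of $\chi$ and its coefficients.

We make no claim that the adjoint processes converge as $j\to\infty$. What converges is the integrated gradient of the Hamiltonian.

\begin{proposition}\label{conv}
For some $s>1$, the processes $\mathfrak h_j(t)=\int\partial_uH_j(t,a)da$ converge in $L^s(dt\otimes Q)$ to a process $\mathfrak h$. For every $(\K_t)$-predictable $\beta$ with all moments finite,
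\begin{equation}\label{grad}
\EQ\int_0^T\mathfrak h(t)\beta(t)dt=\E[\dot F(\eta,\beta)] .
\end{equation}
In particular, $\mathfrak h$ does not depend on the choice of $(\rho_j)$.
\end{proposition}

\dproof
By H\"older's inequality, $\mathfrak h_j\in L^s(dt\otimes Q)$ for every $s<2$. We take a predictable version. Formula \eqref{dual} for the solution of \eqref{lin} reads
\[
\EQ[\Psi_j(a)\dot F(a,\beta)]=\EQ\int_0^T\partial_uH_j(t,a)\beta(t)dt .
\]
Integrate over $a$, and apply Lemma \ref{kolm} with the bounds \eqref{Fdot} for a fixed large $\kappa$. This gives
\[
\Big|\EQ\int_0^T\mathfrak h_j\beta\,dt-\E[\dot F(\eta,\beta)]\Big|\le C\epsilon_j\tn{\beta}_{8\kappa}.
\]
Let $s$ be conjugate to $8\kappa$. By duality, $\tn{\mathfrak h_i-\mathfrak h_j}_s\le C(\epsilon_i+\epsilon_j)$. So the limit exists and satisfies \eqref{grad}.
\fproof

Write $\EQ[\mathfrak h(t)|\G_t]$ for the conditional expectation of $\mathfrak h$ under $dt\otimes Q$, given the $\mathbb G$-predictable $\sigma$-field. For a control $\hat u$ with associated process $\hat{\mathfrak h}$, the \emph{maximum condition} is
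\begin{equation}\label{max}
\EQ[\hat{\mathfrak h}(t)|\G_t]\,(v-\hat u(t))\le0\quad\text{for all }v\in\mathbb U,\qquad dt\otimes Q\text{-a.e.}
\end{equation}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume (A) and (H). Let $\hat u\in\mathcal A$, with adjoint processes $(\hat p_j,\hat q_j,\hat r_j)$. Suppose that
\begin{enumerate}
\item $g$ is concave;
\item for infinitely many $j$, the map $w\mapsto H_j(t,w,a,\hat p_j(t,a),\hat q_j(t,a),\hat r_j(t,a))$ is concave on $\R^{2n}\times\mathbb U$ for almost every $(t,a,\omega)$;
\item the maximum condition \eqref{max} holds.
\end{enumerate}
Then $\hat u$ solves Problem \ref{prob}. Condition 2 holds automatically if $b,\sigma,\gamma$ are affine in $w$ and $f$ is concave.
\end{theorem}

\dproof
Let $u\in\mathcal A$, and fix $j$ as in condition 2. For fixed $a$, let $\Delta$ denote the value of a quantity along $u$ minus its value along $\hat u$. The adjoint processes are always those of $\hat u$. We use in turn the concavity of $g$, formula \eqref{dual} with $\chi=\Delta X$, and the concavity of $H_j$:
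\begin{align*}
\EQ[\Psi_j(a)\Delta F]&\le\EQ\Big[\int_0^TM_j(t,a)\Delta f\,dt+\hat p_j(T)\Delta X(T)\Big]\\
&=\EQ\int_0^T\big\{\Delta H_j-\partial_x\hat H_j\Delta X-\partial_y\hat H_j\Delta Y\big\}dt\\
&\le\EQ\int_0^T\partial_u\hat H_j(t,a)\,(u-\hat u)dt .
\end{align*}
Integrate over $a$ and let $j\to\infty$. By \eqref{Jlim} and Proposition \ref{conv},
\[
J(u)-J(\hat u)\le\EQ\int_0^T\hat{\mathfrak h}\,(u-\hat u)dt .
\]
Since $u-\hat u$ is $\mathbb G$-predictable, \eqref{max} shows that the right side is at most zero. The last assertion holds because $M_j\ge0$.
\fproof

\section{A necessary maximum principle}

No concavity is needed in this section.

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume (A) and (H), and let $\hat u\in\mathcal A$. For every $u\in\mathcal A$,
\begin{equation}\label{der}
\frac d{d\lambda}J\big(\hat u+\lambda(u-\hat u)\big)\Big|_{\lambda=0+}=\EQ\int_0^T\EQ[\hat{\mathfrak h}(t)|\G_t]\,(u(t)-\hat u(t))dt .
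\end{equation}
These derivatives are all nonpositive if and only if \eqref{max} holds. In particular, every optimal control satisfies \eqref{max}, and $\EQ[\hat{\mathfrak h}(t)|\G_t]=0$ a.e.\ on the set where it takes values in the interior of $\mathbb U$.
\end{theorem}

\dproof
Formula \eqref{der} follows from Lemma \ref{diff} and \eqref{grad}. It shows that \eqref{max} makes all the derivatives nonpositive.

Conversely, suppose that they are nonpositive, and fix $v\in\mathbb U$. The set
\[
\mathcal C=\{(t,\omega):\ \EQ[\hat{\mathfrak h}(t)|\G_t](v-\hat u(t))>0\}
\]
is $\mathbb G$-predictable, so $u=v\mathbf 1_{\mathcal C}+\hat u\mathbf 1_{\mathcal C^c}$ is admissible. By \eqref{der}, $\mathcal C$ is a null set. Letting $v$ range over a countable dense subset of $\mathbb U$ gives \eqref{max}.
\fproof

\begin{remark}
In the setting of Remark \ref{source}, take $\rho_j=\rho$, under the square integrability required for the adjoint equation. Then $L_j=0$, and \eqref{ham} and \eqref{absde} are, up to a constant factor, the Hamiltonian and the adjoint equation of \cite{DO}. Also $\mathfrak h=\partial_uH$. So, for data satisfying (A) and controls in $\mathcal A$, Theorems \ref{suff} and \ref{nec} contain the two maximum principles of that paper.
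\end{remark}

\section{Inside harvesting with controlled noise}

We modify the population model of \cite{DO} so that harvesting also changes the volatility. Let $B$ be one-dimensional, $\mathbb U=[0,\bar u]$ with $\bar u>0$, and $\mathbb G=\mathbb G^\ell$. Consider
\[
dX(t)=\big(-\mu_0X(t)+\mu_1X(t-\delta)-u(t)\big)dt+(\sigma_0+\sigma_1u(t))d^-B(t),
\]
\[
J(u)=\E\Big[\int_0^T\big(c_0u(t)-\tfrac12u(t)^2\big)dt+X(T)\Big],
\]
with positive constants. Let $Z=\int_0^\infty\psi\,dB$ for an arbitrary $\psi\in L^2(\R_+)$. Define $\Gamma$ by
\[
\Gamma'(t)=-\mu_0\Gamma(t)+\mu_1\Gamma(t-\delta),\qquad\Gamma(0)=1,\qquad\Gamma=0\text{ on }(-\infty,0).
\]
It is positive on $[0,T]$. With the convention $0/0=0$, put
\begin{equation}\label{Phi}
\Phi_\ell(t)=\psi(t)\,\frac{Z-\int_0^{(t-\ell)^+}\psi\,dB}{\int_{(t-\ell)^+}^\infty\psi(s)^2ds}.
\end{equation}

\begin{theorem}\label{harv}
For every $\ell>0$, the optimal harvesting rate is unique up to null sets. It is the point of $[0,\bar u]$ nearest to
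\[
c_0-\Gamma(T-t)\big(1-\sigma_1\Phi_\ell(t)\big).
\]
\end{theorem}

\dproof
In Proposition \ref{crit} take $t_k=\min(k\ell,T)$. Let $e^k$ be $\psi\mathbf 1_{I_k}$ normalized, or empty if this function is zero. Then $\omega_k$ is independent of $(Z,\F_{t_{k-1}})$, so $Q=P$. For $t\in I_k$, Gaussian regression gives
\begin{equation}\label{eeta}
\E[e(t)\eta|\G_t]=e^k(t)\E[B(e^k)|\G_t]=\Phi_\ell(t).
\end{equation}

Take $\rho_j=\mathbf 1_{|\eta|\le j}$. Equation \eqref{absde} is solved by $p_j(t,a)=\Gamma(T-t)M_j(t,a)$, and $q_j$ is $\Gamma(T-t)$ times the $W$-integrand of $M_j(\cdot,a)$. We have
\[
\int M_j(t,a)da=\E[\rho_j|\K_t],\qquad\int aM_j(t,a)da=\E[\rho_j\eta|\K_t].
\]
The $W$-integrand of the first of these martingales tends to zero in $L^2$, because $\rho_j\to1$ in $L^2$. Hence
\[
\mathfrak h(t)=c_0-u(t)-\Gamma(T-t)+\sigma_1\Gamma(T-t)\,e(t)\E[\eta|\K_t].
\]
By \eqref{eeta}, condition \eqref{max} holds exactly for the stated control. Theorems \ref{suff} and \ref{nec} finish the proof.
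\fproof

\begin{remark}\label{needed}
The execution delay cannot be dropped. Let
\[
J_k=\Big(T-\frac Tk,\ T-\frac T{k+1}\Big],\qquad\psi=\sum_{k\ge1}2^{-k}|J_k|^{-1/2}\mathbf 1_{J_k}.
\]
Then
\[
\int_0^T\frac{\psi(t)}{\|\psi\|_{L^2[t,T]}}dt\ge\frac{\sqrt3}2\sum_k|J_k|^{1/2}=\infty .
\]
By the criterion of \cite{CMJ}, $B$ is not a semimartingale on $[0,T]$ for $(\F_t\vee\sigma(Z))$. Theorem \ref{harv} nevertheless applies for every $\ell>0$.

Now let $\ell=0$. On $[0,T-\epsilon]$, $B$ is a semimartingale in the enlarged filtration, with drift $\Phi_0$. For controls that vanish after $T-\epsilon$, variation of constants gives
\[
J(u)=J(0)+\E\int_0^Tu(t)\Big(c_0-\tfrac12u(t)-\Gamma(T-t)+\sigma_1\Gamma(T-t)\Phi_0(t)\Big)dt .
\]
The variable $\Phi_0(t)$ is centred normal with standard deviation $\psi(t)/\|\psi\|_{L^2[t,T]}$. Taking $u=\bar u\mathbf 1_{\{\Phi_0>0,\ t\le T-\epsilon\}}$ and letting $\epsilon\to0$, we get $\sup J=\infty$.
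\end{remark}

\section{Insider portfolios with an execution delay}

In the market of \cite[Section 7]{DO}, the delay enters through the factor $X(t-r)/X(t)$ that multiplies the portfolio. The portfolio can absorb this factor, which explains why the delay has no effect on viability. An execution delay cannot be absorbed in this way.

Let $B$ be one-dimensional. The interest rate is zero, and the risky asset has deterministic drift $\mu$ and volatility $\sigma$, with $\vartheta=\mu/\sigma\in L^2[0,T]$. Suppose that the insider starts with wealth $1$ and holds the fraction $\theta/\sigma$ in the risky asset. Then
\[
\ln X^\theta(T)=\int_0^T\big(\vartheta\theta-\tfrac12\theta^2\big)dt+\int_0^T\theta\,d^-B .
\]
Let $V$ be the supremum of $\E[\ln X^\theta(T)]$ over the bounded $\mathbb G$-predictable step processes $\theta$. For these the last integral is a finite sum, so $V$ is defined for every $\mathbb G$. Without inside information the value is $V_0=\frac12\int_0^T\vartheta^2dt$.

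\subsection{Viability}

As in \cite{PK,DO}, the market is called \emph{viable} if $V<\infty$. Below, $\|\cdot\|$ is the norm of $L^2(dt\otimes P)$.

\begin{theorem}\label{viab}
\begin{enumerate}
\item If (H) holds, then the market is viable, and
\[
V\le\tfrac12\Big(\|\vartheta\|+\|e\eta\|+\sqrt{2\E[\ln\rho]}\Big)^2 .
\]
\item Let $Z$ be Gaussian, of finite or infinite dimension, and let $\mathbb G=\mathbb G^\ell$ with $\ell>0$. Then
\[
\tfrac12\tau(Z)\le V-V_0\le\lceil T/\ell\rceil\,\tau(Z).
\]
Hypothesis (H), viability and the condition $\tau(Z)<\infty$ are therefore equivalent.
\item For $\mathbb G=\mathbb G^\ell$ with $\ell>0$, the supremum of $V-V_0$ over all $\R^d$-valued Gaussian $Z$ is $\frac d2\lceil T/\ell\rceil$.
\end{enumerate}
\end{theorem}

\dproof
1. The entropy $\E[\ln\rho]$ is finite by (H3). For $\lambda>0$, the variable $\exp(\lambda\int\theta\,dW-\frac{\lambda^2}2\int\theta^2dt)$ has $Q$-expectation one. The entropy inequality gives
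\[
\lambda\E\int_0^T\theta\,dW\le\E[\ln\rho]+\tfrac{\lambda^2}2\|\theta\|^2 .
\]
Optimizing over $\lambda$ and using (H2), we get
\[
\E[\ln X^\theta(T)]\le\Big(\|\vartheta\|+\|e\eta\|+\sqrt{2\E[\ln\rho]}\Big)\|\theta\|-\tfrac12\|\theta\|^2 .
\]
The bound follows.

2. Let $(h_j)$ be the Haar basis, and take
\[
\theta=\vartheta'+\sum_{j\le i}\E[B(h_j)|Z]h_j,
\]
where $\vartheta'$ is a deterministic step function. This process is a limit of bounded ones, obtained by truncating the coefficients. Its expected utility is
\[
\int_0^T\big(\vartheta\vartheta'-\tfrac12\vartheta'^2\big)dt+\tfrac12\sum_{j\le i}\E\big[\E[B(h_j)|Z]^2\big].
\]
Letting $\vartheta'\to\vartheta$ and $i\to\infty$ gives the lower bound, also when $\tau(Z)=\infty$.

For the upper bound assume $\tau(Z)<\infty$, and use the notation of the proof of Proposition \ref{gauss}. On $I_k$ put $\Upsilon=\sum_ic_iz_ih_i$. Then
\[
\E[B(h)|\F_{t_{k-1}}\vee\sigma(Z)]=\int h\Upsilon\,dt\quad\text{for }h\in H_k,\qquad\E\int_{I_k}\Upsilon^2dt=\tr A_k .
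\]
The restriction of $\theta$ to $I_k$ is $\F_{t_{k-1}}\vee\sigma(Z)$-measurable. Hence $\E\int\theta\,d^-B=\E\int\theta\Phi\,dt$, where $\Phi(t)=\E[\Upsilon(t)|\G_t]$ is centred. Step processes are dense among the square integrable predictable ones, so
\begin{equation}\label{Vex}
V=\tfrac12\|\vartheta+\Phi\|^2=V_0+\tfrac12\|\Phi\|^2\le V_0+\tfrac12\sum_k\tr A_k .
\end{equation}
Now \eqref{trace} gives the upper bound.

For the equivalence, $\tau(Z)<\infty$ implies (H) by Proposition \ref{gauss}. Hypothesis (H) implies viability by part 1. Viability implies $\tau(Z)<\infty$ by the lower bound.

3. The inequality $V-V_0\le dk_0/2$, where $k_0=\lceil T/\ell\rceil$, follows from \eqref{Vex} and \eqref{trace}.

Since $(k_0-1)\ell<T$, we can find short successive intervals $J_1,\dots,J_{k_0}$ in $[0,T]$ whose gaps exceed $\ell$. Fix $\epsilon\in(0,1)$. Choose functions $\psi_1,\dots,\psi_d$ with disjoint supports contained in $\bigcup_kJ_k$, such that $\int_{J_k}\psi_i^2dt=\epsilon^k$. Let $Z_i=B(\psi_i)$.

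Removing the normalized functions $\psi_i\mathbf 1_{I_k}$, as in the proof of Theorem \ref{harv}, shows that $\Phi$ is the sum of the $d$ processes \eqref{Phi}. They have disjoint supports in time. For $t\in J_k$ we have $\int_{(t-\ell)^+}^\infty\psi_i^2ds\le\epsilon^k/(1-\epsilon)$. Therefore
\[
\|\Phi\|^2=\sum_{i=1}^d\int_0^T\frac{\psi_i(t)^2}{\int_{(t-\ell)^+}^\infty\psi_i^2ds}dt\ge dk_0(1-\epsilon).
\]
Let $\epsilon\to0$ in \eqref{Vex}.
\fproof

For $Z=B(T)$ and $0<\ell\le T$, formulas \eqref{Phi} and \eqref{Vex} give
\[
V-V_0=\tfrac12\big(\ell/T+\ln(T/\ell)\big).
\]
This is the case studied in \cite{DE}. The value is finite for every positive execution delay, and the infinite value found in \cite{PK,DO} is its limit as $\ell\to0$. By Corollary \ref{examples} and Theorem \ref{viab}, the market with $\ell>0$ is also viable when the insider knows a real Wiener polynomial or the value of a uniformly hypoelliptic diffusion. It is never viable when she knows $B$ at infinitely many dates in $[0,T]$, since then $\tau(Z)=\infty$.

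\end{document}
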